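# Online Classification with Sublinear Best-Action Queries: Constant Regret at a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best-action query tells an online learner which action is best in the current round, before it acts. For general losses, $k$ queries give regret $\Theta(\min\{\sqrt T,T/k\})$, so constant regret requires a linear budget. We determine what queries are worth in online classification, where the learner sees an instance and may ask for its label. For every binary class of Littlestone dimension $d$, the minimax regret with $k$ queries is $\max\{R_T-k/2,0\}+O(d\log^2T)$, where $R_T=\Theta(\sqrt{dT})$ is the minimax regret without queries. Moreover, $O(\sqrt{dT})$ queries give regret at most $3d$, the order of the mistake bound for noiseless data. A similar collapse occurs with bandit feedback, for any number of labels. When labels are observed only through queries, the regret falls from $\Theta(T\sqrt{d/k})$ to $O(dT/k)$ at $k=\Theta(d^{1/3}T^{2/3})$. Past these thresholds, every fixed binary class has the same rate on arbitrary data as on noiseless data, and the regret is zero exactly when the class is finite.

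## 1 Introduction

Online classification is one of the basic problems of learning theory. A learner labels a stream of instances and is compared with the best hypothesis in a class $\mathcal H$. Its difficulty is governed by the Littlestone dimension $d$ of $\mathcal H$. If some hypothesis is always right, $d$ mistakes suffice [17]. On arbitrary data, the optimal regret over $T$ rounds is $\Theta(\sqrt{dT})$ [1, 4].

Russo et al. [21] proposed giving an online learner $k$ *best-action queries*. Their motivation was content moderation, where a platform can send a few posts to a human reviewer and must classify the rest automatically. For $n$ actions with arbitrary losses, they obtain regret $O(T\log n/k)$ with full feedback and $O(T^2\log n/k^2)$ with label efficient feedback. They prove that these rates are optimal in $T$ and $k$ once they improve on the classical ones. In particular, constant regret requires reviewing a constant fraction of all posts.

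Their lower bounds hide a few informative rounds among many in which all actions tie. A moderator is in a better position: it sees the post before asking for a review, and one label is strictly better than the other. We show that the resulting problem obeys a different law. Each query removes half a mistake, and this continues until almost no regret is left.

### 1.1 Our Model

Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with at least two hypotheses. Unless stated otherwise, $\mathcal Y=\{-1,+1\}$. An oblivious adversary fixes a sequence $(x_1,y_1),\dots,(x_T,y_T)$.

At time $t$ the learner sees $x_t$. It may issue a best-action query, in which case it is told $y_t$ and suffers no loss. Otherwise it predicts a label and suffers loss $1$ if it is wrong. It may issue at most $k\le T$ queries on every run. After a prediction, it observes $y_t$ (*full feedback*), only whether it was right (*bandit feedback*), or nothing (*label efficient feedback*).

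Let $\ell_t(h)$ and $\ell_t(\mathcal A)$ be the losses of a hypothesis and of an algorithm at time $t$, and set
$$L_T(h)=\sum_{t\le T}\ell_t(h),\qquad L_T^*=\min_{h\in\mathcal H}L_T(h),\qquad L_T(\mathcal A)=\mathbb E\sum_{t\le T}\ell_t(\mathcal A).$$
The regret is $L_T(\mathcal A)-L_T^*$. We write $R^{\rm F}_{T,k}$, $R^{\rm B}_{T,k}$ and $R^{\rm L}_{T,k}$ for the minimax regret in the three feedback models, and $R_T=R^{\rm F}_{T,0}$. A sequence is *realizable* if $L_T^*=0$. Such sequences exist, so the minimax regret is nonnegative. A regret bound for horizon $T$ also holds on shorter sequences, since we can append examples labeled by a best hypothesis.

A complete binary tree of instances is *shattered* if the labels along each root-to-leaf path agree with some hypothesis. The Littlestone dimension $d$ is the largest depth of a shattered tree. When $d$ is finite we assume $d\le T$. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants, which may differ between occurrences.

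### 1.2 Our Results

**Full feedback.** We determine the minimax regret of every Littlestone class, including the leading constant.

- For every $k$ (Theorems 4.1 and 5.1),
$$\max\{R_T-k/2,\,0\}\ \le\ R^{\rm F}_{T,k}\ \le\ \max\{R_T-k/2,\,0\}+Cd\ln^2(eT).$$
- If $k\ge C\sqrt{dT}$, then $R^{\rm F}_{T,k}\le 3d$ (Theorem 3.5). For some classes, regret $\Omega(d)$ is unavoidable even with $T/2$ queries (Theorem 5.3).

For a fixed class, $(2-\varepsilon)R_T$ queries thus leave regret $\Omega(\sqrt T)$, while $(2+\varepsilon)R_T$ queries leave constant regret (Corollary 4.4). At this budget, the guarantee of [21] is still of order at least $\sqrt T$.

**Bandit feedback.** For $N$ hypotheses and any number of labels, $k\ge C\sqrt{T\ln N}$ queries give regret $O(\ln N/\ln(k/\ln N))$ (Theorem 3.6). The budget is optimal, and so is the regret when $N>2k$. Without queries, the regret can be linear when $N$ and the number of labels are of order $T$.

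**Label efficient feedback.** For $d\le k\le c\,d^{1/3}T^{2/3}$, every class has regret $\Theta(T\sqrt{d/k})$. For $k\ge Cd^{1/3}T^{2/3}$, the regret is $O(dT/k)$, which is tight in the worst case (Theorems 3.7, 5.2 and 5.3). For fixed $d$, a constant factor in the budget takes the regret from $T^{2/3}$ to $T^{1/3}$ or less.

**A trichotomy.** Fix a binary class and $\varepsilon\in(0,1)$. Let $T$ be large and $1\le k\le T/2$. Together with Theorem 6.1, our results give the following rates, with constants depending on $\mathcal H$ and $\varepsilon$.

| Class | Full, $k\le(2-\varepsilon)R_T$ | Full, $k\ge(2+\varepsilon)R_T$ | Label efficient, $k\le cT^{2/3}$ | Label efficient, $k\ge Cd^{1/3}T^{2/3}$ |
|---|---|---|---|---|
| finite | $\Theta(\sqrt T)$ | $0$ | $\Theta(T/\sqrt k)$ | $0$ |
| infinite, $d<\infty$ | $\Theta(\sqrt T)$ | $\Theta(1)$ | $\Theta(T/\sqrt k)$ | $\Theta(T/k)$ |

In the third case, $d=\infty$, the regret is always $\Theta(T)$. The lower bounds past the thresholds use realizable sequences, so label noise no longer affects these rates.

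### 1.3 Technical Challenges

A query is most useful when the learner is unsure, but the learner may be unsure in every round. We therefore arrange that exhausting the budget is good news: by then the learner is ahead of *every* hypothesis, by enough to pay for the rest of the game. Building this lead carries a risk of its own. We reduce the risk by first building a smaller lead more cautiously. This removes the logarithmic factors and, for finite classes, all of the regret.

The exact formula needs more. To save half a mistake, a query must replace a fair coin toss. An optimal no-query algorithm need not toss many coins, and adding coin tosses may destroy its optimality. We modify an arbitrary algorithm, at an additive cost of $O(d\log^2T)$, so that on every sequence its coin tosses account for almost all of its regret.

## 2 Related Work

**Queries and hints.** Following [21], Di Gregorio et al. [11] obtain rates of the form $T/k$ with noisy pairwise probes. Bacchiocchi et al. [3] show that adversarial bandits with general losses have regret $\Omega(\sqrt{T-k})$, in contrast with our result for classification. Bhaskara et al. [5] obtain logarithmic regret with hints of total cost $O(\sqrt T)$ in online linear optimization, using the curvature of the Euclidean ball. Livni and Singla [18] study a different resource, a random preview of the sequence.

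**Abstentions.** Under full feedback, a query is a free abstention drawn from a hard budget. The closest work is that of Neu and Zhivotovskiy [19]. They allow unlimited abstentions at a fixed price below $1/2$ and prove regret $O(d\log(eT/d))$. Algorithm 1 adapts their prediction rule and their analysis through the mix loss. Their learner may abstain $\Omega(T)$ times, although combining their bound with our Observation 3.2 would give Theorem 3.5 up to a logarithmic factor. It would not give the exact formula or the results for partial feedback.

Realizable trade-offs between mistakes and abstentions are studied in [16, 23, 24], and [24] also treats deterministic learners under bounded corruption. Gangrade et al. [13] study feedback on abstentions only, against comparators that never err.

**Aggregation.** Section 4 builds on multiplicative wealth updates [8], their use to protect a benchmark [12, 22], mixtures of learning rates [15], and fixed share [14].

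## 3 Weighted Majority with $k$ Best-Action Queries

An *expert* maps $x_1,\dots,x_t$ to a label. A set of experts *covers* $\mathcal H$ if, for every $h\in\mathcal H$ and every sequence of $T$ instances, some expert agrees with $h$ throughout.

**Fact 3.1** ([1, 4]). *Let $\Lambda=d\ln(eT/d)$. A binary class is covered by at most $e^\Lambda$ experts, and $c\sqrt{dT}\le R_T\le C\sqrt{dT}$.*

Note that $\ln(eT)\le\Lambda\le T$. The upper bound on $R_T$ also holds, trivially, for horizons shorter than $d$.

A *phase* is an algorithm that may stop at the end of a round. Let $\tau$ be the last round it plays. The phase has *risk* $r$ and *gain* $g$ if, for every sequence of length at most $T$ and every $h\in\mathcal H$,
$$\mathbb E\sum_{t\le\tau}\big(\ell_t(\mathcal A)-\ell_t(h)\big)\le r-g\cdot\mathbb P[\text{the phase stops}].$$

**Observation 3.2.** *Run a phase with risk $r$ and gain $g$. If it stops, start a fresh algorithm whose worst-case regret is at most $g$. The combination has regret at most $r$.*

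Indeed, given $\tau$, the rest of the sequence is fixed. The second algorithm therefore contributes at most $g\cdot\mathbb P[\text{the phase stops}]$.

> **Algorithm 1: Weighted Majority with Best-Action Queries**
>
> **Input:** experts covering $\mathcal H$, a factor $\beta\in(0,1/2]$, and an integer $m\ge1$.
> Set $\eta=\ln(1/\beta)$ and $\lambda=2(1-\beta)/(\beta\eta)$. Give each expert weight $1$. At each time $t$:
>
> 1. Let $P_t(y)$ be the fraction of the weight on experts predicting $y$, and let $\hat y_t$ maximize it. Set $p_t=1-P_t(\hat y_t)$ and $q_t=\min\{1,\lambda p_t\}$.
> 2. Query with probability $q_t$. Otherwise predict $\hat y_t$.
> 3. If $q_t=1$ or $\hat y_t=y_t$, multiply the weight of every wrong expert by $\beta$. Otherwise do so only for the experts that predicted $\hat y_t$.
> 4. Stop after the $m$-th query.

Step 3 needs only bandit feedback. The next two lemmas hold for any label set, and for any $\Lambda>0$ such that there are at most $e^\Lambda$ experts.

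**Lemma 3.3.** *Algorithm 1 has risk $\Lambda/\ln(1/\beta)$ and gain $\beta m/2$.*

*Proof.* Let $W_t$ be the total weight before round $t$, and let $\mu_t=\eta^{-1}\ln(W_t/W_{t+1})$. Only wrong experts are penalized, so $W_{\tau+1}\ge\beta^{L_\tau(h)}$. Hence, on every run,
$$\sum_{t\le\tau}(\mu_t-\ell_t(h))\le\Lambda/\eta.\tag{1}$$
We claim that
$$(1-q_t)\,\mathbb I\{\hat y_t\ne y_t\}\le\mu_t-\beta q_t/2.\tag{2}$$
If $q_t=1$ or $\hat y_t=y_t$, the left side is zero. The penalized fraction of the weight is $1-P_t(y_t)\ge p_t$, so
$$\mu_t\ge(1-\beta)p_t/\eta=\beta\lambda p_t/2\ge\beta q_t/2.$$
Otherwise $q_t=\lambda p_t$ and $W_{t+1}/W_t=\beta\big(1+(1-\beta)p_t/\beta\big)$, so
$$\mu_t\ge1-\frac{(1-\beta)p_t}{\beta\eta}=1-\frac{q_t}2.$$
This proves (2), whose left side is the conditional expected loss of the learner. Sum (2) over $t\le\tau$ and use (1). Finally, $\mathbb E\sum_{t\le\tau}q_t$ is the expected number of queries, which is at least $m\cdot\mathbb P[\text{the phase stops}]$. ∎

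**Lemma 3.4.** *Under full or bandit feedback, suppose some algorithm has regret at most $\rho$ with $k_0$ queries. For every integer $m\ge\max\{4\rho,8\Lambda\}$, regret $\Lambda/\ln(m/(4\Lambda))$ is achievable with $k_0+2m$ queries.*

*Proof.* With $\beta=1/2$, Algorithm 1 has risk at most $2\Lambda$ and gain $m/4\ge\rho$. Running it before the given algorithm yields regret at most $2\Lambda$. Before both, run Algorithm 1 with $\beta=4\Lambda/m$. Its gain is $2\Lambda$, so Observation 3.2 applies again. ∎

### 3.1 Full Feedback: An $O(d)$ Regret Bound

**Theorem 3.5.** *If $k\ge C\sqrt{dT}$, then $R^{\rm F}_{T,k}\le3d$.*

*Proof.* Let $m=\lfloor k/2\rfloor$ and $u=eT/d\ge e$. We have $\sqrt{dT}/\Lambda=\sqrt{u/e}/\ln u\ge c\,u^{1/3}$. For large $C$, it follows that $m\ge4R_T$ and $m/(4\Lambda)\ge\max\{2,u^{1/3}\}$. Lemma 3.4, with $\rho=R_T$ and $k_0=0$, gives regret at most $3\Lambda/\ln u=3d$. ∎

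### 3.2 Bandit Feedback: An $O(\log N)$ Regret Bound

**Theorem 3.6.** *Let $\mathcal Y$ be arbitrary and $|\mathcal H|\le N$, where $N\ge3$. If $k\ge C\sqrt{T\ln N}$, then*
$$R^{\rm B}_{T,k}\le\frac{C\ln N}{\ln(k/\ln N)}.$$

*Proof.* Use the hypotheses as experts, with $\Lambda=\ln N$, and let $\gamma=\sqrt{\Lambda/T}\le1$. We first analyze a version of Exp4 [2] that explores by querying.

It starts with unit weights. In each round it queries with probability $\gamma$, and otherwise predicts a label drawn from $P_t$. Call the round *good* if it queries or predicts correctly. This has probability
$$\pi_t=\gamma+(1-\gamma)P_t(y_t)\ge\max\{\gamma,P_t(y_t)\}.$$
In a good round it knows $y_t$, and it multiplies the weight of every correct hypothesis by $e^{\gamma/\pi_t}$.

Since $e^x\le1+x+x^2$ for $x\le1$, the conditional expectation of $\ln(W_{t+1}/W_t)$ is at most $\gamma P_t(y_t)+\gamma^2$. Also $\mathbb E\ln W_{T+1}\ge\gamma(T-L_T^*)$. The expected loss in round $t$ is $1-\pi_t\le1-P_t(y_t)$. Hence the regret is at most $\Lambda/\gamma+\gamma T=2\sqrt{\Lambda T}$.

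By the Chernoff bound, more than $6\sqrt{\Lambda T}$ queries are requested with probability at most $2^{-6\sqrt{\Lambda T}}\le1/T$. Refusing the excess queries adds at most $1$ to the regret. Now apply Lemma 3.4 with $m=\lfloor k/3\rfloor$. ∎

### 3.3 Label Efficient Feedback: An $O(dT/k)$ Regret Bound

**Theorem 3.7.** *For $k\ge1$, we have $R^{\rm L}_{T,k}\le CT\sqrt{d/k}$. If $k\ge Cd^{1/3}T^{2/3}$, then $R^{\rm L}_{T,k}\le CdT/k$.*

*Proof.* We use standard block sampling. Given $m\le T$, split time into at most $m$ blocks of length $b=\lceil T/m\rceil$. In each block, query one uniformly random position, which we call its *sample*. A sample beyond the end of the sequence is ignored.

First, feed the samples to an optimal no-query algorithm for horizon $m$. Update it only at the end of each block, and predict at time $t$ as if $x_t$ were its next instance. Given the earlier blocks, the expected regret of these predictions over a block is $b$ times the expected regret on its sample. The total regret is therefore at most $bR_m\le CT\sqrt{d/m}$. Taking $m=k$ proves the first claim.

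For the second claim, let $m=\lfloor k/7\rfloor$, so that $b\le2T/m\le m$. Modify Algorithm 1 as follows.

- Freeze the weights during each block and perform Steps 1 and 2 in every round. Call the queries of Step 2 *targeted*, even if they coincide with the sample.
- At the end of the block, apply Step 3 to the sample alone.
- Stop at the end of the first block by which at least $m$ targeted queries have been issued.

This phase uses at most $2m+b\le3m$ queries. Define $\mu_t$ as before, using the update that would occur if $t$ were the sample. Inequality (2) holds for every $t$, and its left side bounds the expected loss. Given the earlier blocks, the sum of $\mu_t-\ell_t(h)$ over a block is $b$ times its expected value at the sample. Applying (1) to the samples shows that the phase has risk $b\Lambda/\eta$ and gain $\beta m/2$.

With $\beta=1/2$, the risk is at most $2b\Lambda$. The gain is $m/4\ge bR_m$, by the assumption on $k$. Running this phase before the first algorithm gives regret at most $2b\Lambda$.

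Before both, run the phase with $\beta=4b\Lambda/m$, whose gain is $2b\Lambda$. With $u=eT/d$, the assumption on $k$ gives
$$\beta\le\frac{8dT\ln u}{m^2}\le\min\{1/2,\ u^{-1/4}\}.$$
The overall regret is at most $b\Lambda/\ln(1/\beta)\le4bd=O(dT/k)$, with at most $7m$ queries. ∎

### 3.4 General Losses without Ties

The same method shows that ties, or near-ties, are what forces the $T/k$ rate in the original model of [21].

**Proposition 3.8.** *Consider $n\ge2$ actions with losses in $[0,1]$ and full feedback. Suppose that in every round the best action beats all others by at least a known $\gamma>0$. Then $2\lceil2\sqrt{T\ln n/\gamma}\rceil$ best-action queries suffice for regret $\log_2n$.*

*Proof.* Shift each loss vector so that its minimum is zero. Run Algorithm 1 with the actions as both experts and labels, using $\beta=1/2$ and $m=\lceil2\sqrt{T\ln n/\gamma}\rceil$. Update by multiplying the weight of action $i$ by $2^{-\ell_t(i)}$. Here $\lambda=2/\ln2$.

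If $q_t=1$ or $\hat y_t$ is the best action, the loss is zero and $W_{t+1}/W_t\le1-\gamma p_t/2$. Thus $\mu_t\ge\gamma q_t/4$. Otherwise let $v=\ell_t(\hat y_t)\ge\gamma$. Then
$$W_{t+1}/W_t\le2^{-v}(1-p_t)+p_t\le2^{-v}(1+vp_t),$$
so $\mu_t\ge v(1-q_t/2)$, while the expected loss is $v(1-q_t)$.

As in Lemma 3.3, the phase has risk $\log_2n$ and gain $\gamma m/4\ge T\ln n/m$. Follow it with the algorithm of [21], which has regret at most $T\ln n/m$ with $m$ queries. ∎

## 4 Full Feedback: Half a Mistake per Query

The next theorem applies to any algorithm and holds sequence by sequence, so it also transfers data-dependent guarantees. Throughout this section, $\Lambda=d\ln(eT/d)$.

**Theorem 4.1.** *Let $\mathcal A$ be any full feedback algorithm without queries. For every $k$, there is an algorithm $\mathcal A_k$ with $k$ queries such that, on every sequence,*
$$L_T(\mathcal A_k)\le\max\{L_T(\mathcal A)-k/2,\ L_T^*\}+C\Lambda\ln(eT).$$
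*In particular, $R^{\rm F}_{T,k}\le\max\{R_T-k/2,0\}+Cd\ln^2(eT)$.*

A *forecast* $z$ chooses $z_t\in[-1,1]$ as a deterministic function of $x_1,y_1,\dots,x_t$. Define its loss and its *uncertainty* by
$$L(z)=\sum_t\frac{1-z_ty_t}2,\qquad U(z)=\sum_t(1-|z_t|).$$
The theorem follows at once from two lemmas. The first converts uncertainty into saved mistakes, and the second supplies enough uncertainty.

**Lemma 4.2.** *For every forecast $z$, some algorithm with $k$ queries has expected loss $L(z)-\frac12\min\{k,U(z)\}$.*

*Proof.* Set $Q_0=0$, $q_t=\min\{1-|z_t|,\,k-Q_{t-1}\}$ and $Q_t=Q_{t-1}+q_t$. We use systematic sampling. Draw one uniform $\xi\in[0,1)$, and query at time $t$ if $[Q_{t-1},Q_t)$ meets $\xi+\mathbb Z$. This has probability $q_t$, and it happens at most $k$ times.

When not querying, predict a random label with mean $z_t/(1-q_t)\in[-1,1]$. The expected loss at time $t$ is $(1-q_t-z_ty_t)/2$, and $Q_T=\min\{k,U(z)\}$. ∎

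**Lemma 4.3.** *There is a forecast $z$ such that, on every sequence,*
$$L(z)\le L_T(\mathcal A)+C\Lambda\ln(eT)\qquad\text{and}\qquad L(z)-\tfrac12U(z)\le L_T^*+C\Lambda.$$

*Proof.* Let $a_t$ be the expected prediction of $\mathcal A$, so that $L(a)=L_T(\mathcal A)$. Let $f_t$ be the weighted mean prediction of AdaHedge, run on the experts of Fact 3.1.

For $n$ experts with losses in $[0,1]$, AdaHedge has regret at most $2\sqrt{V\ln n}+\frac43\ln n+2$. Here $V$ is the sum over rounds of the variance of the loss under its weights [10, Theorem 6]. In our case that variance is $(1-f_t^2)/4\le(1-|f_t|)/2$. Hence
$$2(L(f)-L_T^*)\le3\sqrt{\Lambda U(f)}+7\Lambda.\tag{3}$$

**The forecast.** Let $\kappa=200$ and $\Theta=\{2^{-j}:2\le j\le\lceil\log_2(3\kappa T)\rceil\}$. Write $J=|\Theta|\le\log_2(600T)\le10T$. For each $\theta\in\Theta$, keep an account with initial value $X_0=120\kappa^2\Lambda$. At time $t$, set
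$$\omega_t=\sum_{\theta\in\Theta}\theta X_{t-1}(\theta),\qquad z_t=\frac{a_t+\omega_tf_t}{1+\omega_t}.$$
After seeing $y_t$, set
$$r_t=(f_t-z_t)y_t,\qquad X_t(\theta)=X_{t-1}(\theta)(1+\theta r_t)+1/T.$$
Since $|\theta r_t|\le1/2$, every account is always at least $1/T$.

**Comparison with $\mathcal A$.** By the definition of $z_t$, we have $\omega_tr_t=(z_t-a_t)y_t$. Summing the updates gives
$$\sum_{\theta}X_T(\theta)=J(X_0+1)+2\big(L(a)-L(z)\big).$$
The left side is positive, which proves the first inequality of the lemma. The identity also gives $X_T(\theta)\le5\cdot10^7\,T^2$, and therefore
$$\ln\big(TX_T(\theta)\big)\le18\Lambda.\tag{4}$$

**Comparison with $\mathcal H$.** Write
$$G=2(L(z)-L_T^*),\quad U=U(z),\quad S_t=\sum_{i\le t}r_i,\quad D=\sum_{t\le T}|r_t|,\quad s=\sqrt{\Lambda D}+\Lambda.$$
Note that $\Lambda\le s\le3T$. We must show that $G\le U+C\Lambda$.

We have $U(f)\le U+D$ and $3\sqrt{\Lambda U}\le U/2+9\Lambda/2$. Since $S_T=2(L(z)-L(f))$, inequality (3) gives
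$$G\le S_T+U/2+12s.\tag{5}$$
Next, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\sum_tr_t^2\le2D$. So for all $t'\le t$,
$$X_t(\theta)\ge X_{t'}(\theta)\exp\big(\theta(S_t-S_{t'})-2\theta^2D\big).\tag{6}$$
Choose $\theta\in\Theta$ with $\Lambda/(8s)<\theta\le\Lambda/(4s)$. By (4), (6) and $X_t(\theta)\ge1/T$,
$$S_T-S_t\le18\Lambda/\theta+2\theta D\le145s.$$
Together with (5), this yields
$$G\le U/2+\kappa s+S_t\qquad\text{for every }0\le t\le T.\tag{7}$$

If some $S_t\le-\kappa s$, we are done. If $D\le16\kappa^2\Lambda$, then $s\le5\kappa\Lambda$, and (7) with $t=0$ finishes the proof. So assume that every $S_t>-\kappa s$ and that $D>16\kappa^2\Lambda$.

Choose $\theta\in\Theta$ with $1/(2\kappa s)<\theta\le1/(\kappa s)$. By (6) with $t'=0$, we have $X_t(\theta)\ge e^{-2}X_0$ at all times. Hence $\omega_t\ge8\kappa\Lambda/s$ for every $t$. Since $z_t$ lies between the points $a_t$ and $f_t$ of $[-1,1]$,
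$$1-|z_t|\ge\min\{|z_t-a_t|,|z_t-f_t|\}=\min\{\omega_t,1\}\,|r_t|.$$
Thus $U\ge\min\{8\kappa\Lambda D/s,\ D\}$. The assumption on $D$ gives $s\le2\sqrt{\Lambda D}$ and $D\ge4\kappa\sqrt{\Lambda D}$, so both terms are at least $2\kappa s$. Now (7) with $t=0$ gives $G\le U$. ∎

**Corollary 4.4.** *Fix a class with $d<\infty$ and $\varepsilon>0$. If $k\ge(2+\varepsilon)R_T$, then $R^{\rm F}_{T,k}\le(2+o(1))d$ as $T\to\infty$.*

*Proof.* With $\lceil2R_T\rceil$ queries, Theorem 4.1 gives regret at most $g=Cd\ln^2(eT)$. Precede this algorithm by Algorithm 1 with $m=k-\lceil2R_T\rceil=\Omega(\sqrt T)$ and $\beta=2g/m$. The regret is at most $\Lambda/\ln(m/(2g))\le(2+o(1))d$. ∎

## 5 Lower Bounds

We first show that the thresholds are in the right place for every class. The next proof uses the classical backward induction for binary prediction [6, 9, 20].

**Theorem 5.1.** *For every binary class, $R^{\rm F}_{T,k}\ge R_T-k/2$. If $d=\infty$, then $R^{\rm F}_{T,k}\ge(T-k)/2$.*

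*Proof.* For a history $\sigma$ of length $T$, let $V(\sigma)=-L_T^*$. For shorter histories, let
$$V(\sigma)=\max_{x}\ \frac{1+V(\sigma,(x,+1))+V(\sigma,(x,-1))}2.$$
The maximum exists because $V$ takes finitely many values. By backward induction, flipping one label changes $V$ by at most $1$.

The forecast $z=V(\sigma,(x,+1))-V(\sigma,(x,-1))$ therefore lies in $[-1,1]$. It satisfies $(1-zy)/2+V(\sigma,(x,y))\le V(\sigma)$ for both labels $y$. Hence $R_T\le V(\emptyset)$.

Now draw uniformly random labels and always choose a maximizing instance. This sequence does not depend on the learner, and $\mathbb E L_T^*=T/2-V(\emptyset)$. Each round without a query is a mistake with probability $1/2$, so the learner's expected loss is at least $(T-k)/2$. This proves the first claim. For the second, follow a random path in a shattered tree of depth $T$, so that $L_T^*=0$. ∎

The next argument adapts the biased coin construction for label efficient prediction [7].

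**Theorem 5.2.** *If $\mathcal H$ shatters a tree of depth $d\ge1$ and $d\le k\le T$, then $R^{\rm L}_{T,k}\ge\frac1{23}T\sqrt{d/k}-k$.*

*Proof.* Let $\varepsilon=\sqrt{d/(32k)}\le1/4$. Draw a uniform path $\sigma\in\{-1,+1\}^d$ in the tree, realized by a hypothesis $h_\sigma$. Use $d$ segments of length $\lfloor T/d\rfloor$. Segment $j$ repeats the $j$-th instance on the path, with independent labels that equal $\sigma_j$ with probability $1/2+\varepsilon$.

Define the learner's *guess* in a round as its prediction, or $+1$ if it queries. A guess in segment $j$ is wrong if it differs from $\sigma_j$. If $B$ counts the wrong guesses, the expected regret against $h_\sigma$ is at least $2\varepsilon\,\mathbb EB-k$.

Let $K_j$ count the queries in segment $j$. Consider the two laws of the learner's view through that segment, given $\sigma_j=+1$ and $\sigma_j=-1$. Let $\delta_j$ be their total variation distance. Earlier segments are independent of $\sigma_j$, and each query in segment $j$ contributes at most $16\varepsilon^2$ to the KL divergence. Applying Pinsker's inequality in both directions and averaging gives $\delta_j^2\le8\varepsilon^2\,\mathbb EK_j$.

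The mean of the $\delta_j$ is therefore at most $\sqrt{8\varepsilon^2k/d}=1/2$. Each guess in segment $j$ is wrong with probability at least $(1-\delta_j)/2$. So $\mathbb EB\ge d\lfloor T/d\rfloor/4\ge T/8$, and the regret is at least $\varepsilon T/4-k$. ∎

We now turn to the regret that remains past the thresholds.

**Theorem 5.3.** *Let $1\le k\le T/2$.*

*(a) For every infinite binary class, $R^{\rm F}_{T,k}\ge1/3$ and $R^{\rm L}_{T,k}\ge T/(16k)$, even on realizable sequences.*

*(b) Let $1\le d\le k$, and let $\mathcal H$ consist of all functions on $2k$ points that equal $+1$ on at most $d$ of them. This class has Littlestone dimension $d$, and $R^{\rm F}_{T,k}\ge3d/64$ and $R^{\rm L}_{T,k}\ge3dT/(256k)$.*

*Proof.* (a) Build examples $(x_j,y_j)$ inductively, keeping infinitely many hypotheses consistent with them. Choose $x_j$ on which the currently consistent hypotheses disagree, and a label $y_j$ given by infinitely many of them. Every prefix is realizable, and it stays realizable when its last label is flipped.

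Take a full feedback learner with at most $r$ expected mistakes on every realizable sequence. On the first $T$ examples, let $\alpha_t$ and $e_t$ be its probabilities of querying and of erring at time $t$. Flipping $y_t$ shows that $1-\alpha_t-e_t\le r$. Summing over $t$ gives $T-k-r\le Tr$, so $r\ge1/3$.

For label efficient feedback, repeat each of the first $2k$ examples $n=\lfloor T/(2k)\rfloor\ge T/(4k)$ times. Some segment contains no query with probability at least $1/2$. On that event, flipping its label does not change the predictions made in it. One of two realizable sequences therefore causes at least $n/4$ expected mistakes.

(b) The class shatters any $d$ points. Predicting $+1$ only on known positive points makes at most $d$ mistakes on realizable data, so the dimension is exactly $d$.

Label each point $+1$ independently with probability $\theta=d/(16k)$, and present it in a segment of $n$ rounds. Take $n=1$ for full feedback and $n=\lfloor T/(2k)\rfloor$ for label efficient feedback.

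At least $nk$ predictions are made before any query in their segment. Given the learner's view, each is wrong with probability at least $\theta$. The expected loss is therefore at least $nd/16$. If $Z$ points are positive, then
$$L_T^*=n\max\{Z-d,0\}\le nZ(Z-1)/d.$$
This has expectation at most $n(2k\theta)^2/d=nd/64$, so the regret is at least $3nd/64$. ∎

These bounds also show that Theorem 3.6 is tight. Its budget is necessary by Theorem 5.1, applied to all functions on $\lfloor\log_2N\rfloor$ points. For its regret, suppose $N>2k$ and $k\ge10\ln N$, and take $d=\max\{1,\lfloor\ln N/(3\ln(k/\ln N))\rfloor\}$ in part (b). The class then has at most $N$ members: it has $2k+1$ if $d=1$, and at most $(2ek/d)^d\le(k/\ln N)^{3d}\le N$ otherwise.

## 6 Finite Classes: Follow-The-Leader with Zero Regret

By Theorem 5.3, infinite classes have positive regret whenever $k\le T/2$. Finite classes need no regret at all.

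**Theorem 6.1.** *Let $\mathcal H$ be a binary class with $N$ hypotheses.*

- *If $k\ge C(\sqrt{dT}+N\ln(eT))$, then $R^{\rm F}_{T,k}=0$. For fixed $\mathcal H$ and $\varepsilon>0$, and large $T$, it suffices that $k\ge(2+\varepsilon)R_T$.*
- *If $k\ge C(d^{1/3}T^{2/3}+\sqrt{NdT}+N\ln(eT))$, then $R^{\rm L}_{T,k}=0$.*

The proof uses a phase with no risk, which needs only label efficient feedback.

> **Algorithm 2: Follow-The-Leader with Best-Action Queries**
>
> **Input:** an integer $g\ge1$.
> Every hypothesis starts active, with $\hat L(h)=0$. Its *gap* $\Delta(h)$ is $\hat L(h)$ minus the minimum of $\hat L$ over active hypotheses. At each time $t$:
>
> 1. Let $\hat y_t$ be the label given by an active hypothesis of gap $0$. If all active hypotheses agree, predict $\hat y_t$ and move to the next round.
> 2. Let $\Delta_t$ be the smallest gap of an active hypothesis that disagrees with $\hat y_t$. Set $n_t=\max\{1,\lceil\Delta_t/2\rceil\}$. Query with probability $1/n_t$. Otherwise predict $\hat y_t$.
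> 3. After a query, add $n_t\ell_t(h)$ to $\hat L(h)$ for each active $h$. Deactivate every hypothesis whose gap exceeds $T$, and freeze its gap.
> 4. Call a query a *success* if $\Delta_t\ge1$ and $\hat y_t\ne y_t$. Stop after the $g$-th success.

**Lemma 6.2.** *Algorithm 2 has risk $0$ and gain $g$. On every run it issues at most $g+4N(g+\ln(1+2T))$ queries.*

*Proof.* Estimate the learner's loss by a counter $\hat L$, which grows by $(n_t-1)\,\mathbb I\{\hat y_t\ne y_t\}$ at each query. Let $\Gamma=\min_{h\text{ active}}\hat L(h)-\hat L$.

At a success, $n_t\le\Delta_t$, so the minimum grows by exactly $n_t$. Hence $\Gamma$ grows by $1$. Since $n_t\le(1+\Delta_t)/2$, each quantity $1+\Delta(h)$ shrinks by a factor of at most $2$.

At any other query, either $\hat y_t=y_t$, or $\Delta_t=0$ and $n_t=1$. In both cases a hypothesis of gap $0$ is right and $\hat L$ does not change. So $\Gamma$ is unchanged and no gap decreases. Moreover, some hypothesis of gap $\Delta_t$ is wrong, and its value of $1+\Delta(h)$ grows by a factor of at least $4/3$.

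**Number of queries.** The potential $\sum_h\ln(1+\Delta(h))$ starts at $0$ and never exceeds $N\ln(1+2T)$. It drops by at most $N\ln2$ at each of the at most $g$ successes. It grows by at least $\ln(4/3)>1/4$ at every other query. This gives the stated bound.

**Risk and gain.** We have shown that $\Gamma_t$ counts the successes up to time $t$. Fix $h$. Let $\nu$ be the round in which it is deactivated, or $\nu=\tau$ if there is none.

While $h$ is active, the increment of $\hat L-\hat L(h)$ has the same conditional expectation as $\ell_t(\mathcal A)-\ell_t(h)$. Therefore
$$\mathbb E\sum_{t\le\nu}(\ell_t(\mathcal A)-\ell_t(h))=-\mathbb E[\Gamma_\nu+\Delta_\nu(h)],$$
where $\Delta_\nu(h)\ge0$ is the gap of $h$ after round $\nu$.

If $\nu<\tau$, then $\Delta_\nu(h)>T$. The learner's loss after $\nu$ is at most $T-(\Gamma_\tau-\Gamma_\nu)$, because successes incur no loss. The expected regret of the phase against $h$ is thus at most $-\mathbb E\Gamma_\tau\le-g\cdot\mathbb P[\text{the phase stops}]$. ∎

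*Proof of Theorem 6.1.* Give $\lfloor k/2\rfloor$ queries to the algorithm of Theorem 3.5 or 3.7. Its regret is at most an integer $g$, with $g=3d$ or $g=O(dT/k)$ respectively. Precede it by Algorithm 2. By Observation 3.2, the regret is at most zero.

Algorithm 2 uses $O(Ng+N\ln(eT))$ queries, which is at most $k/2$ under the stated conditions. In the full feedback case this uses $d\le\log_2N$ and $N\le k\le T$.

For the sharper claim, use Theorem 4.1 with $\lceil2R_T\rceil$ queries instead. For fixed $\mathcal H$ we have $g=O(\log^2T)$, so Algorithm 2 needs only $o(R_T)$ further queries. ∎

## 7 Conclusions

In online classification, best-action queries cancel regret at the rate of half a mistake each. A budget just above twice the no-query regret removes the dependence on the horizon, and similar collapses occur with bandit and label efficient feedback.

Three questions remain open. We do not know the optimal additive error in Theorem 4.1. We have not determined the leading constant of the label efficient threshold. Finally, our algorithms maintain a weight for every expert, and it would be useful to know for which classes the same guarantees can be attained efficiently.
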